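# Competitive In-Order Decoding of Markov Models under Latency Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An online decoder for a Markov model must decide how long to wait before committing to each label. The Online Step algorithm makes this decision within a factor 2 of the best sum of uncertainty and latency cost. However, its guarantee assumes that uncertainty never increases, and it concerns a single label. When labels must be released in order, single-label rules can lose a factor of order $B$, the ratio of the largest uncertainty to the cost of one step of delay.

We give guarantees for the whole stream, assuming that costs add over positions and that uncertainty does not depend on earlier outputs. Our first decoder is randomized and has ratio $c_B<e/(e-1)$, where $c_B=1/(1-(1-1/B)^B)$ for integer $B$. If uncertainty never increases, this ratio holds against the hindsight optimum and is the best possible. If uncertainty is non-increasing only in conditional expectation, as posterior error always is, it holds against the best online decoder. For data drawn from a known hidden Markov model with $k$ states, our second decoder has expected cost within $1+\varepsilon$ of the best online decoder. It uses $k^2(B/\varepsilon)^{O(1/\varepsilon^2)}$ operations per observation.

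## 1. Introduction

Tagging text, transcribing speech and locating genes are commonly done by fitting a Markov model and inferring its hidden states (Rabiner, 1989). The standard inference algorithms read the whole input first. A live captioning system cannot do so. It prints words in order, and it gains accuracy only by making its reader wait.

Narasimhan, Viola and Shilman (2006) charge each label its uncertainty at the time of release, plus $\lambda$ per step of delay. Their Lemma 1 shows that the Online Step algorithm is 2-competitive for one label, provided that its uncertainty never increases. Garg and Pichkhadze (2019) point out that this assumption fails on genome data. They study a different objective, the path score under a fixed latency.

The single-label problem is a form of ski rental, where randomization gives the ratio $e/(e-1)$ (Karlin et al., 1994). Chawla et al. (2020) obtain this ratio for decreasing prices. The closest work to ours is that of Ma and Tzamos (2023), who let the price be a supermartingale. Against the best stopping rule, they obtain the ratios 2 (deterministic) and $e/(e-1)$ (randomized).

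These guarantees do not add up over a stream, because a label that waits also delays every label behind it. In this paper, we bound the total cost of a stream released in order. Uncertainties lie in $[0,\mu]$ and do not depend on earlier outputs, and $B=\mu/\lambda>1$.

- **Pooled Step** reads only the uncertainties and has ratio $c_B<e/(e-1)$. The benchmark is the hindsight optimum for non-increasing uncertainties, and the best online decoder for supermartingales (Theorem 1).
- **No online decoder** beats $c_B$ against hindsight, even on a known two-state model with non-increasing uncertainty (Theorem 2).
- **Pooled Rollout** also simulates the model. For posterior risk under a known hidden Markov model, it comes within $1+\varepsilon$ of the best online decoder, in polynomial time per observation for fixed $\varepsilon$ (Theorem 3).

We build on several earlier ideas. Ma and Tzamos use a clock that runs at a speed inverse to the price. Raising levels by water-filling and rounding with one threshold comes from online vertex cover (Wang & Wong, 2013). Our blocks of equal level resemble those of isotonic regression (Ayer et al., 1955). Repeated water-filling, and the constant in Theorem 3, come from Kapralov's (2013) multi-pass matching algorithm.

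Nested simulation of bounded depth was used by Chen and Goldberg (2018) to approximate a single stopping time; see also AmaniHamedani et al. (2026). Cetin et al. (2025) treat packing problems with additive error proportional to the horizon. Theorem 3 gives relative error for an unbounded number of coupled stopping times.

## 2. Preliminaries and Notation

Let $S$ be a set of $k$ states. A hidden Markov model of length $n$ consists of a distribution for $s^{(0)}$ and probabilities $\phi_t(s^{(t-1)},s^{(t)},o_t)$ of moving to $s^{(t)}$ and producing the observation $o_t$.

At time $t$, the decoder sees an uncertainty $M_t(i)\in[0,\mu]$ for each position $i\le t$. This is the cost of releasing label $i$ at that time, and it does not depend on the decoder's outputs. We assume $B=\mu/\lambda>1$, since otherwise immediate release is optimal.

We also allow a hard cap $L\in\{0,1,\dots,\infty\}$ on latency. Position $i$ is *due* at time $d_i=\min(n,i+L)$. A *schedule* is a list of release times $\sigma_1\le\dots\le\sigma_n$ with $i\le\sigma_i\le d_i$. Define

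$$\mathsf{Err}(\sigma)=\mathbb E\sum_i M_{\sigma_i}(i),\qquad \mathsf{Lat}(\sigma)=\lambda\,\mathbb E\sum_i(\sigma_i-i),$$

and $\mathsf{Cost}=\mathsf{Err}+\mathsf{Lat}$. The contribution of one position is the objective of Narasimhan et al. We write $x\vee y=\max(x,y)$ and $x^+=x\vee0$.

### 2.1. The Two Benchmarks

In the *random setting*, $\mathcal F_t$ is the information available at time $t$. Each $M_t(i)$ is $\mathcal F_t$-measurable and satisfies

$$\mathbb E[M_{t+1}(i)\mid\mathcal F_t]\le M_t(i).\tag{1}$$

Schedules consist of stopping times, and $\mathsf{Opt}$ is the infimum of their costs. Adding independent coins to $\mathcal F_t$ changes neither (1) nor $\mathsf{Opt}$. By optional stopping, any stopping times $i\le\rho\le\rho'\le n$ satisfy

$$\mathbb E[M_{\rho'}(i)\mid\mathcal F_\rho]\le M_\rho(i).\tag{2}$$

The main example is the *posterior risk* for a nonnegative loss $\ell$,

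$$M_t(i)=\min_{a\in S}\mathbb E[\ell(a,s^{(i)})\mid o_1,\dots,o_t].$$

It always satisfies (1), being a minimum of martingales. A decoder that outputs the minimizing labels has expected total loss $\mathsf{Err}$. Hence $\mathsf{Opt}$ is the least expected loss plus latency cost of any in-order online decoder.

In the *hindsight setting*, $M_t(i)$ is an arbitrary array that is non-increasing in $t$. It is fixed before the decoder tosses its coins, and $\mathsf{Opt}$ is the minimum over all schedules. This is the random setting on a one-point probability space, so an upper bound for a decoder that reads only the uncertainties covers both settings.

## 3. Latency-Accuracy Tradeoffs

We first show why single-label rules fail on a stream. We then describe a way of sharing latency costs among labels, and build two decoders on it.

### 3.1. Label-by-Label Stopping

Let $L=\infty$ and let $n$ be large. Suppose that $M_t(1)=\mu$ for all $t$ and that all other uncertainties vanish. Posterior risk behaves this way if the first state is never revealed and the later ones are known. Here $\mathsf{Opt}=\mu$.

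Holding the first label for $W$ steps forces a total delay of at least $W(W+1)/2$. The Online Step rule waits until $M_t(i)<\lambda(t-i)$. It therefore has $W>B$, and its ratio exceeds $B/2$.

A better single-label rule does not help. An $\alpha$-competitive rule must wait $j=\lfloor B/(2\alpha)\rfloor$ steps with probability at least $1/2$, because the uncertainty might vanish after $j$ steps. For constant $\alpha$, it also loses a factor $\Omega(B)$ on the stream.

### 3.2. Pooling

We give every position a *level* in $[0,H]$, which records its progress toward release. A vector of levels is *ordered* if it is non-increasing in the position. Raising position $i$ to level $y$ incurs a *charge* $p_i(y)$, where $p_i$ is continuous and non-decreasing with $p_i(0)=0$. Each waiting position supplies a budget $\lambda$, which may be spent on itself or on earlier positions. Figure 1 distributes these budgets over an interval $J$ of positions.

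```
while J is not empty:
    for each nonempty suffix U of J:
        h(U) ← max { h in [0,H] : sum of p_i(h) over i in U ≤ λ|U| }
    U ← the shortest nonempty suffix minimizing h(U)
    if h(U) = H then U ← J
    u(i) ← h(U) for all i in U
    J ← J \ U
```
*Figure 1.* The pooling procedure.

**Lemma 1.** *The output $u$ is ordered and has the following properties.*

*(a) Every suffix $U$ of $J$ satisfies $\sum_{i\in U}p_i(u(i))\le\lambda|U|$.*

*(b) Equality holds in (a) for $U=\{i:u(i)<h\}$, for every $h\le H$.*

*(c) If $y\in[0,H]^J$ is ordered and $p_i(y(i))\le\lambda$ for all $i$, then $u\ge y$.*

*Proof.* Call the removed sets blocks. Call $U$ affordable at $h$ if $\sum_{i\in U}p_i(h)\le\lambda|U|$. By continuity, a block $U$ with level $h<H$ spends exactly $\lambda|U|$. If $U'$ is a suffix of what remains, then $U'\cup U$ is affordable at $h$, and therefore so is $U'$. Blocks removed later thus have level at least $h$, and $u$ is ordered.

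Every suffix of a block is affordable at the level of that block. A suffix of $J$ consists of whole blocks and a suffix of one more block, which gives (a). The set in (b) is a union of blocks with level below $H$, which gives (b).

For (c), take a block $U$ with level $h<H$ and first position $a$. Slightly above $h$, the set $U$ is not affordable. The set $U\setminus\{a\}$ still is, because $U$ was the shortest minimizer. Hence $p_a(h')>\lambda$ for all $h'>h$. It follows that $y(i)\le y(a)\le h$ for all $i\in U$. □

A *pass* applies this procedure once per time step. Position $i$ starts with $u_{i-1}(i)=0$. At time $t$ we choose charges $p_{t,i}$ that vanish on $[0,u_{t-1}(i)]$, and we pool the suffix

$$J_t=\{i\le t: u_{t-1}(i)<H,\ d_i>t\}.$$

Every other position $i\le t$ receives level $H$. The new levels $u_t$ are ordered, and $u_t\ge u_{t-1}$ by (c). Therefore each threshold $h\in(0,H]$ defines a schedule

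$$\tau_i(h)=\min\{t\ge i:u_t(i)\ge h\}.$$

Write $P_t(i)=p_{t,i}(u_t(i))$ for every $i\le t$, including due positions. Property (b) says that

$$\lambda\,\bigl|\{i\le t:u_t(i)<h\}\bigr|=\sum_{i\le t:\ u_t(i)<h}P_t(i).\tag{3}$$

Now let $\sigma$ be any schedule. The set $\{i\le t:\sigma_i>t\}$ is a suffix containing no due position. Its members outside $J_t$ were already at level $H$, so they have zero charge. Applying (a) and summing over $t$ gives

$$\mathbb E\sum_i\sum_{i\le t<\sigma_i}P_t(i)\le\mathsf{Lat}(\sigma).\tag{4}$$

### 3.3. Randomized Methods

#### 3.3.1. Pooled Step

Let $q=1-1/B$. Let $Q$ be the function on $[0,\infty)$ that equals $q^j$ at each integer $j$ and is linear in between. For a window parameter $w\ge1$, put

$$c_w=\frac1{1-Q(w)},\qquad z(y)=1-\frac{1-y}{c_w}.$$

Thus $z$ maps $[0,1]$ onto $[Q(w),1]$. Writing $B=j+\theta$ with $j=\lfloor B\rfloor$, we have $Q(B)=q^j(1-\theta/B)<1/e$. Hence $c_B<e/(e-1)$.

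Pooled Step runs one pass with $H=1$ and charges

$$p_{t,i}(y)=M_t(i)\left(1-\frac{z(u_{t-1}(i))}{z(y)}\right)^{+}.$$

It draws one threshold $h$ uniformly from $(0,1]$ and follows $\tau(h)$. It does not need to know $n$ in advance.

**Theorem 1.** *In both settings, Pooled Step delays each label by fewer than $w$ steps, and for every schedule $\sigma$ its expected cost is at most*

$$c_w\left(\frac wB\,\mathsf{Err}(\sigma)+\mathsf{Lat}(\sigma)\right).$$

*In particular, with $w=B$ its expected cost is at most $c_B\,\mathsf{Opt}$.*

*Proof.* Write $z_t(i)=z(u_t(i))$. Given the input, label $i$ is released at time $t$ with probability $u_t(i)-u_{t-1}(i)$. It is still waiting afterward with probability $1-u_t(i)$. The definition of the charges gives

$$M_t(i)\bigl(u_t(i)-u_{t-1}(i)\bigr)=c_w\,z_t(i)P_t(i).$$

Integrating (3) over $h\in(0,1]$ gives

$$\lambda\sum_{i\le t}(1-u_t(i))=\sum_{i\le t}(1-u_t(i))P_t(i)=c_w\sum_{i\le t}(1-z_t(i))P_t(i).$$

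Adding the two contributions, we find that the expected cost equals $c_w\,\mathbb E\sum_i\sum_{t\ge i}P_t(i)$. By (4), it remains to bound the charges with $t\ge\sigma_i$ by $(w/B)\,\mathsf{Err}(\sigma)$.

Let $\psi=Q^{-1}/B$ on $(0,1]$. Since $Q$ is convex and decreasing, so is $\psi$. Since $Q(x+1)=qQ(x)$, we have $\psi(qx)=\psi(x)+1/B$. Also $\psi(x)=1-x$ on $[q,1]$, so convexity gives $\psi(x)\ge1-x$ everywhere.

Consider the ordered levels $y$ with $z(y(i))=\min(1,z_{t-1}(i)/q)$. Each has charge at most $\mu(1-q)=\lambda$. Lemma 1(c) therefore shows that

$$z_t(i)=1\quad\text{or}\quad z_{t-1}(i)\le q\,z_t(i).\tag{5}$$

Fix $i$ and drop it from the notation. With $\psi_t=\psi(z_t)$, we claim that

$$1-z_{t-1}/z_t\le\psi_{t-1}-\psi_t.\tag{6}$$

If $z_t=1$, this is the inequality $\psi(x)\ge1-x$. Otherwise, consider the convex function $\theta\mapsto\psi((1-\theta)z_t)-\psi(z_t)$. It equals $\theta$ at $\theta=0$ and at $\theta=1/B$, so it is at least $\theta$ for $\theta\ge1/B$. By (5) we may take $\theta=1-z_{t-1}/z_t$, which proves (6).

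Since $\psi_n=0$, multiplying (6) by $M_t$ and summing by parts yields

$$\sum_{t\ge\sigma_i}P_t\le\psi_{\sigma_i-1}M_{\sigma_i}+\sum_{t=i}^{n-1}1_{\{\sigma_i\le t\}}\,\psi_t\,(M_{t+1}-M_t).\tag{7}$$

The coefficient $1_{\{\sigma_i\le t\}}\psi_t$ is nonnegative and $\mathcal F_t$-measurable. By (1), the last sum has expectation at most zero. Moreover $\psi_{\sigma_i-1}\le\psi(Q(w))=w/B$. Summing over $i$ proves the cost bound.

Finally, suppose that a label is delayed by $j\ge1$ steps. Its first $j$ updates leave it below level 1, so (5) gives $Q(w)q^{-j}<1$. Hence $j<w$. □

At most $\lceil w\rceil$ positions are active at once, and the charges are piecewise linear in $1/z(y)$. Each step therefore takes time polynomial in $w$.

The proof uses (1) only after (7). So for a fixed array with no monotonicity at all, Pooled Step with $w=B$ costs at most $c_B(\mathsf{Opt}+V)$, where $V=\sum_{i,t}(M_{t+1}(i)-M_t(i))^+$.

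We next show that the constant in Theorem 1 is exact for every $B$ and $w$.

**Theorem 2.** *Let $k\ge2$, $\mu=1-1/k$, $B>1$ and $L\ge w\ge1$. There is a time-homogeneous $k$-state model whose posterior classification error is non-increasing on every input, and for which the following holds. If a randomized online decoder has expected cost at most*

$$c\left(\frac wB\,\mathsf{Err}(\sigma)+\mathsf{Lat}(\sigma)\right)+o(n)$$

*for every input and every hindsight schedule $\sigma$, then $c\ge c_w$. The decoder may know the model and $n$.*

*Proof.* The initial state is uniform. Each time step is independently a *break* with probability $1/B$. At a break, the observation reveals the previous state, and a fresh uniform state is drawn. At other times, the observation is blank and the state is unchanged. Extend the breaks beyond time $n$, and let $R_i$ be the first break after $i$. Then $M_t(i)=\mu$ for $t<R_i$, and $M_t(i)=0$ from $R_i$ on.

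Draw the input from this model. Since $\mu/B=\lambda$, the process $M_t(i)+\lambda(\min(t,R_i)-i)$ is a martingale starting at $\mu$. It never exceeds the cost of releasing label $i$ at time $t$. So every online decoder has expected cost at least $n\mu$.

In hindsight, take $\sigma_i=\min(R_i,n)$ if $R_i-i\le w$, and $\sigma_i=i$ otherwise. These times are in order: if $i$ waits for a break, then every position between $i$ and that break waits for it too. A position $i\le n-w$ contributes $\lambda\min(R_i-i,w)$ to $(w/B)\mathsf{Err}(\sigma)+\mathsf{Lat}(\sigma)$. The mean of this contribution is

$$\lambda\int_0^w q^{\lfloor x\rfloor}dx=\lambda B(1-Q(w))=\mu/c_w.$$

There are at most $\lceil w\rceil$ other positions, and each contributes at most $2\lambda w$. Averaging the assumed bound over inputs gives $n\mu\le c\,n\mu/c_w+o(n)$. □

If the break times are fixed and built into the $\phi_t$, the schedule in this proof becomes an online schedule. So for $L\ge B$, a decoder that reads only the uncertainties cannot beat $c_B$ in the random setting either. To do better, it must use the model to look ahead.

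#### 3.3.2. Pooled Rollout

Pooled Rollout runs $K$ passes side by side, each with $H=K$. Pass $r$ has levels $u^r_t$ and schedules $\tau^r(h)$. At each time step, the passes are updated in the order $1,\dots,K$. From now on $\mathcal F_t$ includes the simulation coins used through time $t$.

The first pass prices a level by the current uncertainty. Each later pass prices it by the expected benefit of waiting as long as the preceding pass would:

$$v^1_{t,i}(h)=M_t(i),\qquad v^r_{t,i}(h)=M_t(i)-\mathbb E\left[M_{t\vee\tau^{r-1}_i(h)}(i)\,\middle|\,\mathcal F_t\right].$$

These prices are nonnegative by (2).

The decoder works with estimates $\hat v^r$, where $\hat v^1=v^1$. For $r\ge2$ it proceeds as follows.

1. Draw $N$ independent continuations of the input, conditional on $o_1,\dots,o_t$.
2. On each continuation, run a copy of passes $1,\dots,r-1$ from their current state, with fresh coins, until every position $i\le t$ has level $K$.
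3. Replace the expectation in $v^r$ by the average over these runs, and take the positive part.

The charges of pass $r$ are

$$p^r_{t,i}(y)=\int_0^y 1_{\{h>u^r_{t-1}(i)\}}\,\hat v^r_{t,i}(h)\,dh.$$

Lemma 1(c) has two consequences. First, $\hat v^r_{t,i}$ vanishes up to level $u^{r-1}_t(i)$. Hence $u^r_t\ge u^{r-1}_t$, and so $\tau^r_i(h)\le\tau^{r-1}_i(h)$. Second, each update of pass 1 raises a level by at least $1/B$ or takes it to $K$. Hence all delays are below $KB$, and each simulated run lasts at most $D=\lceil KB\rceil$ steps.

The sampling error is easy to bound. If $u^1_t(i)=K$ and $r\ge2$, then $\hat v^r_{t,i}=v^r_{t,i}=0$. Otherwise, condition on the observations and on the current state of the earlier passes. The $N$ samples are then independent, lie in $[0,\mu]$ and have the required mean. Their average has standard deviation at most $\mu/(2\sqrt N)$, and taking the positive part cannot increase the error. The expected number of pairs $i\le t$ with $u^1_t(i)<K$ is $\mathsf{Lat}(\tau^1(K))/\lambda$. So for each $r\ge2$ and each $h$,

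$$\mathbb E\sum_i\sum_{t\ge i}\bigl|\hat v^r_{t,i}(h)-v^r_{t,i}(h)\bigr|\le\eta,\qquad\text{where }\eta=\frac{B\,\mathsf{Lat}(\tau^1(K))}{2\sqrt N}.\tag{8}$$

We account for charges by level. Define

$$a_r(h)=\mathbb E\sum_i\hat v^r_{\tau^r_i(h),\,i}(h),\qquad A_r(h)=\int_0^h\sum_{j=1}^r a_j(x)\,dx.$$

Thus $A_r(h)$ is the expected total charge incurred below level $h$ by the first $r$ passes, and $A_0=0$.

**Lemma 2.** *For $1\le r\le K$, $0<h\le K$ and every schedule $\sigma$:*

*(a) $\mathsf{Lat}(\tau^r(h))\le A_r(h)-A_{r-1}(h)$.*

*(b) $\mathsf{Err}(\tau^r(h))\le\sum_{j=1}^r a_j(h)+(r-1)\eta$.*

*(c) $A_r(K)\le K\,\mathsf{Err}(\sigma)+r\,\mathsf{Lat}(\sigma)+K(r-1)\eta$.*

*Proof.* For (a), sum (3) over $t$ and take expectations. The left side becomes $\mathsf{Lat}(\tau^r(h))$. The right side contains only charges that pass $r$ incurs below level $h$.

For the other parts, fix $i$ and $h$. Write $m_t=M_t(i)$, $\tau^j=\tau^j_i(h)$ and $v^j=v^j_{\tau^j,i}(h)$. Set $\tau^0=n+1$ and $m_{n+1}=0$, which preserves (2). Since $\tau^j\le\tau^{j-1}$,

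$$v^j=\mathbb E[m_{\tau^j}-m_{\tau^{j-1}}\mid\mathcal F_{\tau^j}].$$

Therefore $\mathbb E\sum_{j\le r}v^j=\mathbb E\,m_{\tau^r}$. Summing over $i$ and applying (8) gives (b).

For (c), the charges incurred before the times $\sigma_i$ total at most $\mathsf{Lat}(\sigma)$ per pass, by (4). For the remaining charges, the event $\{\tau^j\ge\sigma_i\}$ belongs to $\mathcal F_{\tau^j}$, so

$$\begin{aligned}\mathbb E\bigl[1_{\{\tau^j\ge\sigma_i\}}v^j\bigr]&=\mathbb E\bigl[1_{\{\tau^j\ge\sigma_i\}}(m_{\tau^j\vee\sigma_i}-m_{\tau^{j-1}\vee\sigma_i})\bigr]\\&\le\mathbb E\bigl[m_{\tau^j\vee\sigma_i}-m_{\tau^{j-1}\vee\sigma_i}\bigr].\end{aligned}$$

The inequality is (2) on the complementary event, which belongs to $\mathcal F_{\tau^j\vee\sigma_i}$. Summed over $j\le r$, the right side telescopes to $\mathbb E\,m_{\tau^r\vee\sigma_i}\le\mathbb E\,m_{\sigma_i}$. Now sum over $i$, add $(r-1)\eta$ to pass from $v$ to $\hat v$, and integrate over $h\in(0,K]$. □

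The case $K=1$ uses no simulation, and it already gives a deterministic guarantee for the stream.

**Corollary 1.** *In both settings, the deterministic decoder $\tau^1(1)$ with $K=1$ has $\mathsf{Err}\le\mathsf{Opt}$ and $\mathsf{Lat}\le\mathsf{Opt}$. It is therefore 2-competitive.*

*Proof.* Parts (a) and (c) give $\mathsf{Lat}(\tau^1(1))\le A_1(1)\le\mathsf{Opt}$. By (2) and (b), $\mathsf{Err}(\tau^1(1))\le\mathsf{Err}(\tau^1(h))\le a_1(h)$ for all $h\in(0,1]$. Integrate over $h$. □

For general $K$, it remains to choose which schedule to follow. Let

$$\pi_j(x)=\frac{e^{-x}x^j}{j!},\qquad g_r(h)=\pi_{K-r}(K-h),\qquad\gamma_K=\frac1{1-e^{-K}K^K/K!}.$$

At the start, Pooled Rollout draws an independent pair $(r,h)\in\{1,\dots,K\}\times(0,K]$ with density proportional to $g_r(h)$. It then follows $\tau^r(h)$. In the running time below, an arithmetic operation, an evaluation of $\phi_t$ and a draw from $\phi_t$ each count as one operation.

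**Theorem 3.** *Suppose that the input is drawn from a known $k$-state hidden Markov model of known length, and that $M$ is the posterior risk. Then Pooled Rollout has expected cost at most*

$$\left(\gamma_K+\frac{2BK^2}{\sqrt N}\right)\mathsf{Opt},$$

*where $\mathsf{Opt}$ is the cost of the best online schedule. For $0<\varepsilon\le1/2$, suitable $K$ and $N$ give ratio $1+\varepsilon$ with $k^2(B/\varepsilon)^{O(1/\varepsilon^2)}$ operations per observation, independently of $n$.*

*Proof.* We first compute the normalizing constant $Z=\int_0^K\sum_{j<K}\pi_j(x)\,dx$. With $\pi_{-1}=0$, we have $\pi_j'=\pi_{j-1}-\pi_j$. So the function $\sum_{j<K}(K-j)\pi_j(x)$ has derivative $-\sum_{j<K}\pi_j(x)$. It equals $K$ at $x=0$. It equals $K\pi_{K-1}(K)$ at $x=K$, because $j\pi_j(K)=K\pi_{j-1}(K)$. Hence $Z=K/\gamma_K$.

With $g_{K+1}=0$, we also have $g_r'=g_r-g_{r+1}$. The functions $A_r$ are absolutely continuous, and almost everywhere

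$$\frac{d}{dh}\sum_{r=1}^K g_rA_r=\sum_{r=1}^K g_r\,(A_r'+A_r-A_{r-1}).$$

By Lemma 2(a) and (b), the bracket is at least $\mathsf{Cost}(\tau^r(h))-K\eta$. The sum $\sum_r g_rA_r$ equals $0$ at $h=0$ and $A_K(K)$ at $h=K$. Integrating and applying Lemma 2(c), we bound the decoder's expected cost by

$$\frac{A_K(K)}Z+K\eta\le\gamma_K(\mathsf{Opt}+K\eta)+K\eta\le\gamma_K\,\mathsf{Opt}+3K\eta.$$

The last step uses Stirling's bound, which gives

$$\gamma_K\le\frac1{1-1/\sqrt{2\pi K}}\le1+\frac1{\sqrt K}.$$

For $r=1$, Lemma 2 has no error terms, and it gives $\mathsf{Lat}(\tau^1(K))\le A_1(K)\le K\,\mathsf{Opt}$. Hence $\eta\le BK\,\mathsf{Opt}/(2\sqrt N)$, which proves the cost bound. The choices $K=\lceil4/\varepsilon^2\rceil$ and $N=\lceil16B^2K^4/\varepsilon^2\rceil$ give ratio at most $1+\varepsilon$.

For the running time, only the last $D$ positions are active. Their risks are computed from stored forward probabilities and one backward recursion, in $O(Dk^2)$ operations. Each $\hat v^r_{t,i}$ is a step function with $O(ND)$ pieces, so pooling takes $(ND)^{O(1)}$ operations. If $T_r$ is the time needed to advance the first $r$ passes by one step, and $T_0=0$, then

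$$T_r\le(1+ND)\,T_{r-1}+k^2(ND)^{O(1)}.$$

Thus $T_K\le k^2(ND)^{O(K)}=k^2(B/\varepsilon)^{O(1/\varepsilon^2)}$. □

## 4. Comparison of Guarantees

Table 1 places these results beside the earlier ones.

| Result | Labels | Assumption | Benchmark | Ratio |
|---|---|---|---|---|
| Narasimhan et al. (2006) | one | non-increasing | hindsight | 2 (deterministic) |
| Chawla et al. (2020) | one | non-increasing | hindsight | $e/(e-1)$ |
| Ma & Tzamos (2023) | one | supermartingale | online | 2 (deterministic), $e/(e-1)$ |
| Theorems 1 and 2 | all, in order | non-increasing | hindsight | $c_B$, optimal for $L\ge B$ |
| Corollary 1, Theorem 1 | all, in order | supermartingale | online | 2 (deterministic), $c_B$ |
| Theorem 3 | all, in order | known model, posterior risk | online | $1+\varepsilon$ |

*Table 1.* Guarantees for uncertainty plus latency cost. Ratios are for randomized algorithms unless marked otherwise.

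Numerically, $c_2=4/3$, $c_5\approx1.487$ and $c_{10}\approx1.535$, compared with $e/(e-1)\approx1.582$. Up to sampling error, one layer of simulation gives $\gamma_2\approx1.371$ for every $B$, and two layers give $\gamma_3\approx1.289$.

## 5. Conclusions

Pooling latency costs extends competitive guarantees from one label to an ordered stream. For bounded non-increasing uncertainty, it attains the exact optimal randomized ratio. For posterior risk, no monotonicity is needed, and simulating a known model brings the ratio against online decoders arbitrarily close to 1.

Our losses are charged position by position, so the output need not be a path of positive probability. Our uncertainties also may not depend on released labels, which excludes restarting the trellis from the last output. The approximation scheme is expensive for small $\varepsilon$, and we have not evaluated either decoder experimentally.
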